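# Max-Min Power Control with Single-Stage Interference Cancellation Needs Fewer than 4^K Patterns and 2K Binary Variables

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

We consider K interfering links with a common signal-to-interference-plus-noise ratio (SINR) threshold, where each receiver may cancel one interferer. The known mixed-integer linear program (MILP) for this problem has K² binary variables and ranges over $K^K$ cancellation patterns. We ask how many of these patterns are needed. We show that $N_1=\binom{2K-1}{K}<4^K$ patterns, computed from the channel gains alone, serve all thresholds and power budgets. This gives an algorithm with running time $4^K$ times a polynomial, and a polynomial-size MILP with $\lceil\log_2N_1\rceil<2K$ binary variables. For every threshold of at least 0 dB, there are networks in which no fewer patterns, and no fewer binary variables, describe the feasible powers. For r cancellation stages and such thresholds, the worst-case number of binary variables is $(2+o(1))K\log_2 r$ as r grows. For fixed r, the problem is solved in time $(r+1)^{O(K)}$ times a polynomial, and the order of the exponent is optimal under the exponential time hypothesis.

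*Index Terms*— Combinatorial optimization, interference cancellation, mixed-integer programming, power control, transportation problem

#### 1. INTRODUCTION

Power control for K links that share a channel is a linear problem as long as the receivers treat interference as noise. It becomes combinatorial when they may decode and subtract interfering signals, since one must then decide what each receiver decodes. We call the joint decision a *cancellation pattern*.

Karipidis, Yuan and Larsson [1] introduced max-min power control with single-stage interference cancellation (IC), in which a receiver removes at most one interferer. They showed that it is NP-hard and formulated it with one binary variable per transmitter-receiver pair. The approach was extended to successive IC in [2], and to link activation with fixed powers in [3]. In the MILP of [1], each receiver has K options. A logarithmic encoding of these options [4] reduces the binary variables to $K\lceil\log_2K\rceil$, but leaves $K^K$ patterns. To our knowledge, no better worst-case bound has been given.

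In this work, we determine how many patterns are needed. Suppose that we know, for each transmitter, only *how many* receivers decode it first. It turns out that a transportation problem then tells us *which* receivers do so, without knowledge of the powers. Hence, $\binom{2K-1}{K}$ patterns suffice. We construct networks that attain this number at any threshold of at least 0 dB, and we give an MILP whose number of binary variables is worst-case optimal at these thresholds. We extend the analysis to r stages and prove, under the exponential time hypothesis (ETH), a lower bound of matching order on the exponent of the running time.

We build on three known ideas. First, under a common threshold, stronger interferers should be cancelled first [3, Thm. 2]. Second, the full-dimensional cells of a tropical hyperplane arrangement [5] are determined by their count vectors [6, Thm. 2.9 and Cor. 2.10]. This is the single-stage case of the counting in Lemma 2. Third, Sun, Hong and Luo [7, Lemma 1] showed that a one-to-one base station association that supports 0 dB solves an assignment problem with logarithmic gains. This corresponds to all counts being one. None of these works counts the IC patterns needed under power control. Cancellation orders were counted in [8] in a different setting, where the powers are fixed and the receiver moves.

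#### 2. PRELIMINARIES

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. Transmitter m uses power $p_m\in[0,P_m]$. It is received at receiver k with power $y_{mk}=G_{mk}p_m$, where $G_{mk}\ge0$ and $G_{kk}>0$. Receiver k *hears* m if $G_{mk}>0$. The noise power is one, and the gains are otherwise arbitrary, as in the formulation of [1]. In algorithmic statements the data are rational, and "polynomial" refers to their encoding length.

Each receiver may cancel at most $r\ge1$ interferers. Values above $K-1$ are equivalent to $K-1$. A *decoding order* for receiver k is a sequence $(a_1,\dots,a_j)$ of distinct links with $a_j=k$ and $j\le r+1$. It *succeeds* at threshold $T>0$ if

$$y_{a_ik}\ \ge\ T\Big(1+\sum_{\ell\notin\{a_1,\dots,a_i\}}y_{\ell k}\Big),\qquad i=1,\dots,j. \tag{1}$$

A pattern π consists of one order per receiver. The admissible powers at which all its orders succeed form a polytope $F_\pi(T)$. The *feasible set* is $F(T)=\bigcup_\pi F_\pi(T)$, and all its points are positive. The max-min SINR $t^*$ is the largest T with $F(T)\neq\emptyset$.

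For $r=1$, let $x_{mk}=1$ mean that receiver k decodes signal m first. Up to the choice of the large constant M, the MILP of [1] is

$$T\Big(1+\sum_{\ell\ne m}y_{\ell k}\Big)-y_{mk}\le M(1-x_{mk})\qquad\forall m,k, \tag{2a}$$

$$T\Big(1+\sum_{\ell\ne m,k}y_{\ell k}\Big)-y_{kk}\le M(1-x_{mk})\qquad\forall m\ne k, \tag{2b}$$

$$\sum_m x_{mk}=1,\qquad x_{mk}\ge0,\qquad 0\le p_k\le P_k, \tag{2c}$$

with x binary. We take $M=(1+T)(1+\max_k\sum_\ell G_{\ell k}P_\ell)$.

In general, a *formulation with b binary variables* is a convex set C, of any dimension, such that

$$F(T)=\{p:\ (p,z,u)\in C\ \text{ for some } z\in\{0,1\}^b\text{ and real vector } u\}.$$

Then $F(T)$ is a union of at most $2^b$ convex sets, so it has at most $2^b$ connected components.

When $T\ge1$, (1) forces each decoded signal to be strictly stronger than every other remaining signal. Thus at most one order succeeds at each receiver, and the polytopes $F_\pi(T)$ are disjoint. Since they are compact and convex, *for $T\ge1$ the nonempty polytopes $F_\pi(T)$ are exactly the components of $F(T)$.*

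#### 3. CANCELLATION PATTERNS UNDER POWER CONTROL

In this section, we show that the number of patterns needed is at most

$$N_r=\binom{Kr(r+1)/2+K-1}{K-1}.$$

Note that $N_1=\binom{2K-1}{K}<4^K$. Also, $\binom{a+K}{K}\le(e(a+K)/K)^K$ gives

$$N_r\le (e/2)^K(r+1)^{2K}. \tag{3}$$

We first adapt the ordering rule of [3] to a limited number of stages.

**Lemma 1.** *Suppose that some order succeeds at receiver k. Let $b_1,\dots,b_K$ be any ranking of the signals by nonincreasing received power, let $k=b_\rho$, and let $h=\min(\rho-1,r)$. Then $(b_1,\dots,b_h,k)$ succeeds.*

*Proof.* We drop the receiver index and let $Y=1+\sum_\ell y_\ell$. By (1), signal a can be decoded after the set X is removed if and only if

$$(1+1/T)\,y_a\ge Y-\sum_{\ell\in X}y_\ell .$$

Fix $i\le\rho$. Let a be the first element of the successful order outside $\{b_1,\dots,b_{i-1}\}$. It exists, since k is outside this set. We have $y_{b_i}\ge y_a$, and all predecessors of a belong to the set. Hence $b_i$ can be decoded after $b_1,\dots,b_{i-1}$.

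This covers all steps except the last one when $\rho>r+1$. In that step, $b_1,\dots,b_r$ have been removed, and their total power is at least that of any r or fewer signals. Hence k can be decoded too. □

Call a positive vector p *tie-free* if the signals heard at each receiver have distinct powers. Let $r_k$ be the smaller of r and the number of signals that k hears. The *list* of receiver k consists of its $r_k$ strongest signals, in decreasing order. The order of Lemma 1 is read off the list: we cut the list after k if k appears, and append k otherwise.

Let $X_{kj}$ be the set of the first j entries of the list, for $j\le r_k$. The *score* of transmitter m is

$$n_m=\#\{(k,j):\ m\in X_{kj}\}.$$

For $r=1$, this is the number of receivers at which m is strongest.

**Lemma 2.** *For tie-free p, the indicator vector of the relations $m\in X_{kj}$ is the unique optimum of the transportation problem*

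$$\max\sum_{m,k,j}\xi_{mkj}\ln G_{mk}\quad\text{s.t.}\quad\sum_m\xi_{mkj}=j,\quad\sum_{k,j}\xi_{mkj}=n_m,\quad0\le\xi\le1, \tag{4}$$

*where only pairs with $G_{mk}>0$ occur. Thus the scores determine all the lists. The same holds when the lists and scores are restricted to any fixed subset of the receivers.*

*Proof.* Adding the constant $\sum_m n_m\ln p_m$ turns the objective into $\sum\xi_{mkj}\ln y_{mk}$ on the feasible set of (4). Now drop the constraints that involve $n_m$. The problem separates over the pairs $(k,j)$, and each part has a unique optimum, which selects the j strongest signals at k. This solution satisfies the dropped constraints. The argument applies to any set of receivers. □

**Theorem 1.** *The gains and r determine a family of at most $N_r$ patterns whose polytopes have union $F(T)$, for every $T>0$ and all power budgets. The i-th member of the family can be computed from i in polynomial time.*

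*Proof.* The scores are nonnegative integers with sum $R=\sum_kr_k(r_k+1)/2\le Kr(r+1)/2$. There are at most $N_r$ such vectors. The i-th one in lexicographic order is found, one coordinate at a time, by evaluating binomial coefficients.

For this vector, solve (4) by successive shortest paths. There are $R\le K^3$ augmentations. Path costs are compared exactly by comparing products of ratios of gains. If the result is a system of sets that is nested at each receiver, output the pattern read off the corresponding lists. Otherwise, output the pattern without IC.

Every output polytope lies in $F(T)$. Conversely, let $p\in F(T)$. A sufficiently close tie-free vector $\tilde p$ ranks the signals in nonincreasing order of their powers under p. By Lemma 1, the pattern read off the lists of $\tilde p$ succeeds at p. By Lemma 2, this pattern is in the family. □

The count in Lemma 2 ignores the SINR constraints. For example, with $r=1$ and $T\ge1$, every desired signal must be among the two strongest at its receiver. One might therefore expect far fewer feasible patterns. The next result shows that there need not be fewer.

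**Theorem 2.** *Fix $T\ge1$.*

*(a) For $r=1$ and every $K\ge2$, there is a network with positive gains and equal budgets for which $F(T)$ has exactly $N_1$ components.*

*(b) As $r\to\infty$, uniformly in $K>r$, there are networks for which $F(T)$ has at least $r^{(2-o(1))K}$ components.*

*Proof.* In both parts, the *level* of a quantity is its logarithm to a base λ.

(a) Choose λ with $\lambda^{1/4}\ge KT$, and let $L=3K^2+1$. Set

$$G_{kk}=\lambda^L,\qquad G_{mk}=\lambda^{m\cdot k}\ \ (m\ne k),\qquad P_k=\lambda^{K^2+1}.$$

The cross gains are those of the staircase arrangement, cf. [6]. The bracket in (1) has at most K terms. Hence a signal is decodable if its level exceeds those of the noise and of every other remaining signal by at least 1/4.

Let n be any nonnegative integer vector with sum K, and let $S=\{m_1<\dots<m_s\}$ be its support. Split the $K-s$ links outside S, in increasing order, into consecutive groups of sizes $n_{m_1}-1,\dots,n_{m_s}-1$. Choose $\beta_1\le\dots\le\beta_{s-1}$ from $\{\frac12,\frac32,\dots,K+\frac12\}$ so that group i lies between $\beta_{i-1}$ and $\beta_i$, where $\beta_0=-\infty$ and $\beta_s=\infty$. Define the transmit levels in S by

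$$v_{m_1}=K^2+1,\qquad v_{m_{i+1}}=v_{m_i}-(m_{i+1}-m_i)\beta_i .$$

They all lie in $[1,K^2+1]$.

At a receiver $k\notin S$, the level of $m_{i+1}$ minus that of $m_i$ equals $(m_{i+1}-m_i)(k-\beta_i)$. Hence, if k is in group i, then $m_i$ is the strongest member of S at k, by a margin of at least 1/2. Its received level $h_k$ lies in $[2,2K^2+1]$.

For $k\notin S$, set $v_k=h_k-\frac14-L$. Then $v_k<-K^2$, so k has negative level at all other receivers. At its own receiver it has level $h_k-\frac14$. Therefore the order $(m_i,k)$ succeeds.

At a receiver $k\in S$, the desired signal has level at least $L+1$, and all other signals have level at most $2K^2+1$. Therefore the order $(k)$ succeeds.

In this feasible pattern, exactly $n_m$ receivers decode m first. So the $N_1$ choices of n give distinct components. By Theorem 1, there are no others.

(b) Split the links into $\lceil K/(r+1)\rceil$ mutually noninterfering blocks of nearly equal size. Each size b satisfies $r/2\le b\le r+1$. In a block, let $q=\lceil b/\log_2b\rceil$ and $\lambda=(KT^2)^b$. Designate q *rulers*, q *observers* and $b-2q$ *free* links. All direct gains equal T and all budgets equal $\lambda^{q^2+1}$. The only nonzero cross gains are the following:

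- Ruler i has gain $\lambda^{1+iq+k}$ to observer k, for $i,k\in\{0,\dots,q-1\}$.
- Every free link has gain 1 to every observer.

Let the rulers and observers transmit with power 1. Let the j-th free link transmit at level $c_j+j/b$, where $c_j\in\{1,\dots,q^2\}$ is arbitrary. The rulers and free links then meet the threshold without IC.

An observer hears $b-q\le r$ interferers. Their levels are at least 1 and differ pairwise by at least $1/b$. When it decodes them in decreasing order, each term in the bracket of (1) is at most $1/(KT)$ times the decoded power. So it can cancel all of them, after which its SINR is T.

The ruler gains take each of the levels $1,\dots,q^2$ exactly once. Thus $c_j$ is the number of ruler-observer pairs for which the observer decodes the j-th free link before the ruler. Different choices of c therefore give different patterns. The block has at least $q^{2(b-2q)}=r^{(2-o(1))b}$ components, and the counts multiply over the blocks. □

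The common threshold, which is inherent in the max-min problem, is essential for Theorem 1. To see this, let each signal have its own threshold, and take $r=1$, $K=2q$ and $Y=1+q(q+1)/2$. Link $m\le q$ has budget 1 and hears no interference. Its threshold and direct gain both equal $m/(2(Y-m))$, which forces $p_m=1$. Each other link has threshold 1, direct gain 1 and budget Y. Its only interferers are the links $m\le q$, heard with gain m. It succeeds without IC only at power Y, and by cancelling m only at power $Y-m$. The feasible set thus consists of $(q+1)^q=K^{\Omega(K)}$ isolated points.

#### 4. MILP FRAMEWORK WITH FEW BINARY VARIABLES

We now reformulate (2). The variables $x_{mk}$ become continuous. New binary variables encode only the scores, and linear programming duality forces x to be the optimum of (4).

We first replace the logarithms in (4) by rational weights. Let $E=\{(m,k):G_{mk}>0\}$. Let D be the product of the numerators and denominators of all positive gains, and let $\theta=1/(10KD)$. For $(m,k)\in E$, compute an integer $\kappa_{mk}$ with $|\theta\kappa_{mk}-\ln G_{mk}|\le\theta$, and set

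$$w_{mk}=\theta\big(\kappa_{mk}+2^{-(m-1)K-k}\big),\qquad W=4K\max_E|w_{mk}|.$$

These numbers have polynomial length. For patterns x supported on E, the weights have two properties.

- Distinct patterns have distinct values of $\sum wx$, because the fractional parts of $\theta^{-1}\sum wx$ differ.
- Strict inequalities between values of $\sum x\ln G$ are preserved. Indeed, a ratio of two pattern products that exceeds 1 is at least $1+1/D$. So the gap is at least $1/(2D)$, and the weights change it by at most $4K\theta<1/(2D)$.

We introduce binary variables $z_1,\dots,z_{2K-1}$ and continuous variables $f_{im},h_{im},s_{im}\ge0$ and $\mu_m,\nu_k\in\mathbb R$. With $h_{i0}=0$, and with $[m=1]$ equal to one if $m=1$ and zero otherwise, we add to (2) the constraints

$$f_{1m}+h_{1m}=[m=1],\qquad f_{i+1,m}+h_{i+1,m}=f_{im}+h_{i,m-1}, \tag{5a}$$

$$\sum_mf_{im}=z_i,\qquad \sum_kx_{mk}=\sum_if_{im}, \tag{5b}$$

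$$\mu_m+\nu_k\ge w_{mk}\ \text{ on }E,\qquad x_{mk}=0\ \text{ off }E, \tag{5c}$$

$$s_{im}\ge\mu_m-W(1-f_{im}), \tag{5d}$$

$$\sum_Ew_{mk}x_{mk}\ge\sum_{i,m}s_{im}+\sum_k\nu_k. \tag{5e}$$

Constraints (5a)–(5b) describe a pointer that starts at transmitter 1. At step i, it adds one to the score of the current transmitter if $z_i=1$, and moves to the next transmitter if $z_i=0$. Constraints (5c) express dual feasibility for the transportation problem, (5d) linearizes the dual objective, and (5e) closes the duality gap.

**Theorem 3.** *For $r=1$ and every $T>0$, the system (2), (5), with only z binary, is a formulation of $F(T)$. It has $2K-1$ binary variables and $O(K^2)$ continuous variables and constraints.*

*Proof.* Take a solution. By (2c) and (5b), z has K ones and $K-1$ zeros, so the pointer stays in $\mathcal K$. By induction on i, $f_{im}+h_{im}$ is the indicator of the pointer's position, and $f_{im}=z_i$ at that position. Hence f is binary and $n_m=\sum_if_{im}$ is an integer. Moreover, every nonnegative integer vector n with sum K arises from some z.

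Consider the problem of maximizing $\sum wx$ over nonnegative x supported on E, subject to $\sum_mx_{mk}=1$ and $\sum_kx_{mk}=n_m$. Its vertices are patterns, and they have distinct values. So its optimum is unique and integral. By (5d), $\sum_{i,m}s_{im}\ge\sum_mn_m\mu_m$. By (5c), (5e) and weak duality, x is this optimum. Thus x is binary, and (2) gives $p\in F(T)$.

Conversely, let $p\in F(T)$. Take the successful pattern x from the proof of Theorem 1, and let z encode its scores. By Lemma 2 and the second property of w, the pattern x is optimal for the weights w. In a basic optimal dual solution, each $\mu_m$ is a signed sum of at most 2K weights, so $|\mu_m|\le W/2$. Add $W/2$ to every $\mu_m$ and subtract it from every $\nu_k$. This preserves optimality and gives $0\le\mu_m\le W$. Then $s_{im}=f_{im}\mu_m$ satisfies (5d) and (5e). □

At the cost of a larger polynomial size, we can reach the exact minimum for $r=1$ and handle any number of stages.

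**Theorem 4.** *For every r and $T>0$, an MILP formulation of $F(T)$ with $\lceil\log_2N_r\rceil$ binary variables can be constructed in polynomial time. For each $T\ge1$, the least number of binary variables that suffices to formulate $F(T)$ for all K-link networks, with no restriction on the size of the formulation, is*

- *exactly $\lceil\log_2\binom{2K-1}{K}\rceil$ for $r=1$;*
- *$(2+o(1))K\log_2r$ as $r\to\infty$, uniformly in $K>r$.*

*Proof.* Let the binary variables encode the index in Theorem 1. Surplus indices are mapped to the pattern without IC. Convert the polynomial-time algorithm of that theorem into a circuit of NAND gates, and use the standard linear encoding of circuits, cf. [9]. A gate with inputs a, b and output c is described by

$$\max(1-a,\,1-b)\le c\le\min(1,\,2-a-b).$$

If the inputs of the circuit are binary, these inequalities force the correct binary value at every gate.

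Let the circuit output $d_{mk}=1$ when receiver k decodes m. For $\ell\ne m$, let it output $e_{\ell mk}=1$ when, in addition, ℓ has not been removed before m. Add the power bounds and

$$s_{\ell mk}\ge0,\qquad s_{\ell mk}\ge y_{\ell k}-M(1-e_{\ell mk}),\qquad y_{mk}\ge T\Big(1+\sum_{\ell\neq m}s_{\ell mk}\Big)-M(1-d_{mk}).$$

For a fixed index, these constraints project onto the polytope of its pattern. Theorem 1 shows that we have a formulation.

The remaining claims follow from (3), Theorem 2 and the bound $2^b$ on the number of components. □

#### 5. COMPUTATIONAL COMPLEXITY

In this section, we bound the running time from both sides. We use ETH through the following consequence of the sparsification lemma [10]: there is $\eta>0$ such that 3-SAT with C clauses cannot be solved in time $2^{\eta C}\mathrm{poly}(C)$. Each clause may be assumed to contain three distinct variables.

**Theorem 5.**

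*(a) For every r and $T>0$, one can decide whether $F(T)\ne\emptyset$, and minimize the total power over $F(T)$, in time $N_r$ times a polynomial and in polynomial space. The value $t^*$ can be found within ε with an extra factor polynomial in $\log(1/\varepsilon)$. In particular, the exponential factor is below $4^K$ for single-stage IC.*

*(b) Assume ETH. There is an absolute constant $\delta>0$ such that, for no fixed $r\ge1$, the problem of deciding whether $F(2)\ne\emptyset$ can be solved in time $(r+1)^{\delta K}$ times a polynomial.*

*Proof.* (a) Solve one linear program for each pattern of Theorem 1. For $t^*$, bisect the interval $[0,\min_kG_{kk}P_k]$.

(b) Let $T=2$. We give two reductions from a formula with C clauses. All gains that are not mentioned are zero.

*Small r.* Let $r<2^{25}$. This reduction follows the outline of the NP-hardness proof in [1]. For each Boolean variable, create two literal links with budget 6, and let the four gains among them equal 1. Both powers must be at least 2. The signal decoded first must have power at least $2(1+2)=6$. So the powers are $(6,2)$ or $(2,6)$, and both choices are feasible. Call a literal true if its power is 2.

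For each clause, create a link with direct gain 1 and budget 30 that hears its three literals with gain 1. If some literal is true, the interference is at most 14 and the link succeeds without IC. If all are false, the desired signal would need power 38, and no interferer can be decoded first. Hence $F(2)\ne\emptyset$ exactly when the formula is satisfiable. Here $K\le7C$, so $(r+1)^{\delta K}\le2^{175\delta C}$.

*Large r.* Let $r\ge2^{25}$. Let g be the largest integer such that $\Delta:=2^{24g}\le r/2$. Then $r+1\le2^{49g}$. We pack g clauses into one power level. Such grouping is standard for constraint satisfaction [11], and difference constraints are used for a similar purpose in [12].

Split the clauses into $J=\lceil C/g\rceil$ groups of at most g clauses. A group has at most $8^g$ satisfying assignments to its variables. For each Boolean variable, *join* the consecutive groups among those that contain it. The formula is satisfiable exactly when one can choose a satisfying assignment for each group so that joined groups agree.

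Each group is joined to at most 6g others. We can therefore color the groups with $6g+1\le7^g$ colors so that joined groups have different colors. Number the satisfying assignments in each group, and give each pair (color, number) its own label $h\in\{1,\dots,Q\}$, where $Q=56^g$. The *code* of an assignment with label h is

$$\phi(h)=10(h+2Qh^2)\le H:=30Q^3 .$$

For $h\ne h'$, the difference $\phi(h)-\phi(h')$ determines $(h,h')$. Indeed, dividing by 10 and reducing modulo 2Q gives $h-h'$, after which $h+h'$ follows. Distinct differences are at least 10 apart.

Give each group a a real variable $v_a\in[0,H]$ and an *anchor* $a'$ with $v_{a'}=0$. A *test* $(a,b,c)$ is *passed with margin* γ if $|v_a-v_b-c|\ge\gamma$. We create two kinds of tests:

- $(a,a',c)$, for every integer $c\in[0,H]$ at distance at least 2 from all codes of group a;
- $(a,b,c)$, for each pair of joined groups, each disagreeing pair of their assignments with codes φ and φ′, and each of the seven integers c with $|c-(\phi-\phi')|\le3$.

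If the formula is satisfiable, the codes of a satisfying assignment pass all tests with margin 2. Conversely, suppose that v passes all tests with margin 1. The integer nearest to $v_a$ is then not used in a test of the first kind for a. So $v_a$ is within 3/2 of a code of group a. If the assignments so selected disagreed on joined groups a and b, then $v_a-v_b$ would be within 3 of the corresponding $\phi-\phi'$. Its nearest integer would be tested, which is a contradiction. So the formula is satisfiable.

Each group or anchor occurs in at most $H+1+42g\,64^g\le\Delta$ tests, and there are at most $J\Delta$ tests in total. View the tests as edges of a multigraph. Greedy edge coloring splits them into at most 2Δ matchings. Cut the matchings into *batches* of at most Δ tests. This gives at most $J+2\Delta$ batches.

The network has a link for each group, with budget $2^H$. It also has a link for each anchor and each batch, with budget 1. All direct gains equal 2. The receivers of groups and anchors hear no interference. Their constraints say precisely that $v=\log_2p$ lies in $[0,H]$ for groups and equals 0 for anchors.

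Let $\Lambda=3H+10$. If the j-th test of a batch is $(a,b,c)$, where $j\ge1$, the receiver of the batch hears a with gain $2^{j\Lambda}$ and b with gain $2^{j\Lambda+c}$. This is well defined, since a batch is a matching. The receiver hears at most $2\Delta\le r$ interferers. The base-2 levels of the two signals of test j differ by $v_a-v_b-c$, and they lie in

$$[\,j\Lambda-H-3,\ j\Lambda+2H+3\,].$$

These intervals lie above 4 and are at distance at least 4 from one another.

Suppose that all tests are passed with margin 2, and let the batch links use power 1. At a batch receiver, each interferer is at least four times stronger than the next one. The weakest is at least four times stronger than the desired signal and the noise together. When the interferers are decoded in decreasing order, the bracket in (1) is thus at most one third of the decoded power. All of them can be cancelled, and the desired signal then has SINR 2.

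Conversely, let $p\in F(2)$. The desired signal of a batch has received power at most 2, so all its interferers must be cancelled. Of the two signals of a test, the one decoded first is at least twice as strong as the other. Hence all tests are passed with margin 1.

Again, $F(2)\ne\emptyset$ exactly when the formula is satisfiable. For fixed r, the reduction takes polynomial time, and $K\le3J+2\Delta=3C/g+O_r(1)$. Therefore $(r+1)^{\delta K}=O_r(2^{147\delta C})$. In both cases, $\delta=\eta/175$ proves the claim. □

Lemma 2 also gives a guarantee for the original MILP, which holds for any branching rule.

**Theorem 6.** *Let $r=1$ and $T\ge1$. Any branch-and-bound tree for (2) that branches on the variables $x_{mk}$, and expands only nodes with a feasible linear relaxation, has $O\big(K^2(3+2\sqrt2)^K\big)$ nodes.*

*Proof.* At an expanded node, the variables fixed to one assign a transmitter to each receiver in some set B. By (2a), at a solution of the relaxation, that transmitter is strictly strongest at that receiver. This remains true after a small perturbation to a positive tie-free vector. By Lemma 2, a set B of size j admits at most $\binom{K+j-1}{j}$ such assignments. For any $\zeta>0$, their total number is at most

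$$\sum_{j=0}^K\binom Kj\binom{K+j}{j}\le\sum_{j=0}^K\binom Kj\frac{(1+\zeta)^{K+j}}{\zeta^j}=(3+2\zeta+1/\zeta)^K .$$

We take $\zeta=1/\sqrt2$. Two nodes that are not on a common path from the root fix some variable to opposite values. Hence the nodes with a given assignment lie on one path, which has at most $K^2+1$ nodes. Every node other than the root is one of the two children of an expanded node. □

#### 6. NUMERICAL EXAMPLE

We illustrate the single-stage results on small networks. We write a pattern as the sequence of signals that receivers $1,\dots,K$ decode first.

For $K=2$, the scores $(2,0)$ and $(0,2)$ give the patterns 11 and 22. The score $(1,1)$ gives 12 (no IC) if $G_{11}G_{22}>G_{12}G_{21}$, and 21 (mutual IC) if the inequality is reversed. The other of these two patterns is never needed.

For $K=3$, the network of Theorem 2(a) has ten feasible patterns out of 27, namely 111, 222, 333, 121, 122, 113, 133, 223, 323 and 123. The table compares the sizes for larger K. The simulation in [1] has $K=4$.

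| K | Patterns in (2) | Patterns in Theorem 1 | Binaries in (2) | Binaries in Theorem 3 | Binaries in Theorem 4 |
|---|---|---|---|---|---|
| 4 | 256 | 35 | 16 | 7 | 6 |
| 10 | $10^{10}$ | 92 378 | 100 | 19 | 17 |
| 20 | $1.0\cdot10^{26}$ | $6.9\cdot10^{10}$ | 400 | 39 | 37 |

#### 7. CONCLUDING REMARKS

We showed that the decoding decisions of the K receivers can be recovered from K scores. For single-stage IC at thresholds of at least 0 dB, this determines exactly the worst-case numbers of patterns and binary variables needed to describe the feasible powers. The upper bounds hold at all thresholds.

The lower bounds use arbitrary gains with a large dynamic range, so networks with geometric path loss may need fewer patterns. Theorem 4 concerns binary variables and does not cover general integer variables. We have not tested the formulations in a solver, and the long coefficients in (5) may require exact arithmetic. Finally, Theorem 2 rules out a shorter list of patterns for describing the feasible set, but not a faster algorithm. Whether $t^*$ can be computed for single-stage IC with exponential factor $c^K$, for some $c<4$, remains open.
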